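# Discrete mixture representations of noncentral distributions: sharp existence criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the distributions of $|X+\theta|$, $\theta\in\mathbb R^d$, are all mixtures of one countable set of probability measures. Baringhaus and Grübel proved this for $d=1$ and symmetric unimodal densities. We show that for $d=1$ it is necessary and sufficient that $X$ have a lower semicontinuous density. For $d\ge3$ we prove that a representation exists for every density with $L_1$-modulus of continuity $O(\omega)$ if and only if $\int_0^{1/2}(\omega(h)/\log(1/h))^{1/2}\,dh/h<\infty$. In both cases the mixing coefficients can be taken to be smooth in $\theta$.

## 1. Introduction

A *discrete mixture representation*, or simply a *representation*, of a family $\{P_\theta:\theta\in\Theta\}$ of probability measures is an identity

$$P_\theta=\sum_{i\in E}w_\theta(i)\,Q_i\qquad\text{for all }\theta\in\Theta.\tag{1}$$

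Here $E$ is countable, the coefficients are nonnegative, and the mixing distributions $Q_i$ do not depend on $\theta$. The best known instance expresses the noncentral chi-squared laws as Poisson mixtures of central ones.

Let $X$ be a random vector in $\mathbb R^d$ with distribution $\mu$. The *noncentral family* of $\mu$ consists of the distributions $P_\theta$ of the Euclidean norms $|X+\theta|$. Representations carry over to image measures, so one may equally use $|X+\theta|^2$.

Baringhaus and Grübel obtained explicit representations for particular $\mu$ in [1]. In [2, Theorems 1 and 4] they represented the uniform distributions on intervals by those on dyadic intervals. They deduced that the noncentral family has a representation if $d=1$ and $\mu$ has a symmetric density that is weakly decreasing on $\mathbb R_+$. Multivariate questions are left open there; their later paper [3] treats families on spheres.

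The dyadic method reaches further. It applies to locally Riemann integrable densities [2, Theorem 11]. In work on remote simulation, Li and El Gamal [10] had already written every almost everywhere continuous density on $\mathbb R^d$ as a mixture of uniform distributions on dyadic cubes. This yields a representation of the associated noncentral family, and it is the most general sufficient condition known to us. We know of no earlier necessary condition for these families beyond domination by a $\sigma$-finite measure.

In Section 2 we characterize existence through common minorants. Section 3 settles the one-dimensional problem completely; see Theorem 3. In Section 4 we turn to higher dimensions, where semicontinuity is no longer necessary. The main result there, Theorem 6, is an exact integral test, which comes from a connection with Kakeya-type sets of spheres. Section 5 lists what remains open, and the proofs are in the appendix.

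## 2. Minorants and representations with smooth coefficients

We write $\|\cdot\|$ for the total variation norm and $\ell$ for Lebesgue measure, and we abbreviate lower semicontinuous to *lsc*. Such functions may take the value $+\infty$.

A *minorant* of $B\subset\Theta$ is a measure $\rho$ with $\rho\le P_\theta$ for all $\theta\in B$. Let $\kappa(B)$ be the supremum of the masses of these minorants. This is Doeblin's coefficient, and splitting off a minorant is a classical device from Markov chain theory; see [11].

To measure how badly (1) can fail, let $\Delta(\Theta)$ be the supremum of all $\alpha$ for which there are countably many probability measures $Q_i$ and numbers $w_\theta(i)\ge0$ with

$$\sum_i w_\theta(i)\,Q_i\le P_\theta\quad\text{and}\quad\sum_i w_\theta(i)\ge\alpha\qquad\text{for all }\theta\in\Theta .$$

No measurability in $\theta$ is assumed here or in (1). For $\Theta\subset\mathbb R^k$ we call the coefficients *smooth* if each $\theta\mapsto w_\theta(i)$ is the restriction of a $C^\infty$ function on $\mathbb R^k$.

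**Proposition 1.** (a) *If $\Delta(\Theta)>\alpha$, then $\Theta$ is a countable union of sets $B$ with $\kappa(B)>\alpha$. A representation exists if and only if there is such a covering for every $\alpha<1$, hence if and only if $\Delta(\Theta)=1$.*

(b) *Let $\Theta\subset\mathbb R^k$. A representation with continuous coefficients exists if and only if*

$$\lim_{h\downarrow0}\kappa\bigl(\{\theta\in\Theta:|\theta-\eta|\le h\}\bigr)=1\qquad\text{for all }\eta\in\Theta.\tag{2}$$

*The coefficients can then be chosen to be smooth.*

(c) *Let $\Theta\subset\mathbb R^k$ be open, and let the $P_\theta$ have Lebesgue densities $p(\theta,x)$ on $\mathbb R$ that are jointly lsc. Then there is a representation with smooth coefficients in which each $Q_i$ is uniform on a different dyadic interval.*

**Example 2.** The function $(a,b,x)\mapsto(b-a)^{-1}1_{(a,b)}(x)$ is lsc on $\{a<b\}$. So the discontinuous coefficients in [2, Theorem 1] can be replaced by smooth ones, with the same mixing distributions. By [2, Example 8], this would be impossible with uniformly bounded mixing densities.

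## 3. Existence of representations on the real line

Let $\mu$ be any distribution on $\mathbb R$, and let $f$ be a density of its absolutely continuous part. Put

$$f_*:=\sup_J\,\bigl(\operatorname{ess\,inf}_J f\bigr)\,1_J,$$

where $J$ runs through the bounded open intervals with rational endpoints. Then $f_*$ is the largest lsc function that is at most $f$ almost everywhere. In particular, $\mu$ has an lsc density if and only if $\int f_*\,d\ell=1$.

We call $\Theta\subset\mathbb R$ *small* if it is covered by countably many closed null sets. Sets of positive outer measure and sets of second category are not small.

**Theorem 3.** *Consider noncentral families on the real line.*

(a) *If $\Theta$ is not small, then $\Delta(\Theta)=\int f_*\,d\ell$ for every $\mu$. In particular, $\{P_\theta:\theta\in\Theta\}$ has a representation if and only if $\mu$ has an lsc density.*

(b) *If $\mu$ has an lsc density, then $\{P_\theta:\theta\in\mathbb R\}$ has a representation with smooth coefficients and with uniform distributions on dyadic intervals as mixing distributions.*

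(c) *If $\Theta$ is small, then there is a symmetric $\mu$ with bounded density and $f_*=0$ for which $\{P_\theta:\theta\in\Theta\}$ has a representation.*

An almost everywhere continuous density satisfies $f_*=f$ almost everywhere, so the theorem contains the one-dimensional conditions quoted in the introduction. Part (c) shows that the assumption on $\Theta$ in (a) is the weakest possible.

The necessity proof uses the continuity of translation in $L_1$, as in Steinhaus' theorem. A related result, with continuity in place of semicontinuity, is known for kernels $f(s-t)$ in the theory of Schur multipliers [13, Section 7].

**Example 4.** Let $A$ be open and dense in $(0,1)$ with $\ell(A)<1$. The distribution $\mathrm{unif}(A)$ has no almost everywhere continuous density, but its noncentral family has a representation. For $\mathrm{unif}([0,1]\setminus A)$ we get $\Delta(\mathbb R)=0$. The average of the latter distribution and the standard normal has $\Delta(\mathbb R)=1/2$, although its density lies between two positive multiples of the normal density.

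## 4. Multivariate aspects

An lsc density remains sufficient for $d\ge2$, by the dyadic argument at the start of the appendix. It is far from necessary. Under rotational symmetry no regularity is needed at all.

**Theorem 5.** *If $d\ge2$ and $\mu$ is rotation invariant, then $\Delta(\mathbb R^d)=1-\mu(\{0\})$. So the noncentral family has a representation if and only if $\mu(\{0\})=0$.*

Without this symmetry even a bounded density is not enough, and we ask how much more is required. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. Let $\mu_a$ be the distribution of $X+a$, and put

$$\mathcal M_d(\omega):=\bigl\{\mu:\ \|\mu_a-\mu\|=O(\omega(|a|))\text{ as }a\to0\bigr\},\qquad T(\omega):=\int_0^{1/2}\sqrt{\frac{\omega(h)}{\log(1/h)}}\;\frac{dh}{h}.$$

Each $\mu\in\mathcal M_d(\omega)$ is the total variation limit of its mollifications, and therefore has a density.

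**Theorem 6.** *Let $\omega$ be a modulus.*

(a) *Let $d=1$ and $\Theta=\mathbb R$. The noncentral family of every $\mu\in\mathcal M_1(\omega)$ has a representation if and only if $\omega(h)=O(h)$.*

(b) *Let $d\ge3$ and $\Theta=\mathbb R^d$, or let $d\ge2$ and let $\Theta$ be a line through the origin.*

- *If $T(\omega)<\infty$, then the noncentral family of every $\mu\in\mathcal M_d(\omega)$ has a representation with smooth coefficients.*
- *If $T(\omega)=\infty$, then there is a compact set $F=-F$ of positive volume such that $\mu=\mathrm{unif}(F)$ belongs to $\mathcal M_d(\omega)$ and has $\Delta(\Theta)=0$.*

(c) *Let $d=2$ and $\Theta=\mathbb R^2$. If $\omega(h)=h^\alpha$ with $0<\alpha\le1$, then the noncentral family of every $\mu\in\mathcal M_2(\omega)$ has a representation with smooth coefficients. If $\omega(h)=(\log(1/h))^{-2}$ near $0$, then $\Delta(\Theta)=0$ for some $\mu\in\mathcal M_2(\omega)$, although $T(\omega)<\infty$.*

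**Example 7.** For $d\ge3$, a modulus equal to $(\log(1/h))^{-\beta}$ near $0$ guarantees a representation exactly when $\beta>1$. For $(\log(1/h))^{-1}(\log\log(1/h))^{-\beta}$ the condition is $\beta>2$. On the real line, not even $h\log(1/h)$ suffices.

**Remark 8.** In contrast to Theorem 3, the mixing distributions in Theorem 6(b) must depend on $\mu$. Thus no universal scheme, dyadic or otherwise, can give this result.

To see this, let $Y$ be uniform on the set $F\subset[-1,1]$ constructed in the proof of Theorem 6(a) for $\omega(h)=\sqrt h$. Let $\xi$ be independent of $Y$ and uniform on the unit sphere. For $2\le\tau\le3$, the density of $(Y+\tau)\xi$ is a Lipschitz function times the indicator of a spherical shell with thinner shells removed. The estimate in that proof places it in $\mathcal M_d(\omega)$. The norms of these vectors are $|Y+\tau|$, and by Theorem 3(a) their distributions have no common representation.

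The geometric tools behind Theorem 6 are due to others. For existence we use the $L_2$ estimate for spherical shells of Kolasa and Wolff [9], which follows Córdoba's method [6], and in part (c) Wolff's circular maximal theorem [14]. Null sets containing a circle of every radius go back to Besicovitch and Rado [4] and Kinney [8]. Our counterexamples adapt the digit-by-digit compression found in [7, 9, 12] and, for part (c), the forced tangencies of Kolasa and Wolff as refined by Yang and Zhong [15]. For recent sharp volume bounds see Chen and Yang [5]. Our additions are the link with mixtures and a choice of variable step lengths that matches the upper estimate for every modulus.

## 5. Summary and outlook

Existence of a representation for the noncentral family is now decided for every distribution on the line and for every rotation invariant distribution. For $d\ge3$ it is decided for every class $\mathcal M_d(\omega)$.

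We have not determined the exact condition on $\omega$ for $\Theta=\mathbb R^2$; Theorem 6(c) shows that it differs from the one for $d\ge3$. Also, for an individual multivariate distribution without symmetry, our only necessary and sufficient condition is the abstract one in Proposition 1.

## Appendix: Proofs

We use three elementary facts.

**(F1)** An integrable lsc function $q\ge0$ on $\mathbb R^d$ is a countable nonnegative combination of indicators of dyadic cubes. Indeed, the step functions $\sum_D(\inf_Dq)1_D$, over the half-open dyadic cubes of side $2^{-n}$, increase to $q$, and we take successive differences. This is the construction of [2, 10].

**(F2)** For a noncentral family, a minorant of $B$ is also a minorant of its closure, because $\theta\mapsto\int\varphi\,dP_\theta$ is continuous for bounded continuous $\varphi$.

**(F3)** Put $\Lambda_a(A):=\int|1_A(z-a)-1_A(z)|\,dz$. This is at most $2\ell(A)$, and it is subadditive under countable unions, intersections and differences. For convex subsets $A$ of a fixed ball, integration along lines parallel to $a$ gives $\Lambda_a(A)\le C|a|$.

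The letter $C$ denotes constants that may change from line to line.

### Proof of Proposition 1

(a) If $\Delta(\Theta)>\alpha$, then each $P_\theta$ is bounded below by a finite rational combination of the $Q_i$ with mass greater than $\alpha$. There are only countably many such combinations, which gives the covering. A representation clearly implies $\Delta(\Theta)=1$.

Now suppose that coverings exist for all $\alpha<1$. Then there is a countable set $\mathcal R$ of measures such that, for each $\theta$, we can find $\rho_n\in\mathcal R$ with $\rho_n\le P_\theta$ and $\|\rho_n\|\to1$. Put $\sigma_0=0$ and $\sigma_n=\rho_1\vee\dots\vee\rho_n$. Then $\sigma_n\uparrow P_\theta$, and the differences $\sigma_n-\sigma_{n-1}$ belong to a countable set that does not depend on $\theta$. Normalizing the nonzero ones gives (1).

(b) Suppose that the coefficients are continuous. For finite $E_0\subset E$, the measure $\sum_{i\in E_0}\inf_{|\theta-\eta|\le h}w_\theta(i)\,Q_i$ is a minorant whose mass tends to $\sum_{i\in E_0}w_\eta(i)$. This implies (2).

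For the converse, call a family $(R_\theta)$ of finite measures *stable* if $\|R_\theta\|$ is continuous and the following holds: for all $\eta\in\Theta$ and $\varepsilon>0$ there are an open ball $V_\eta$ about $\eta$ and a measure $e$ with $\|e\|\le\varepsilon$ such that $R_\theta\ge R_\eta-e$ on $V_\eta\cap\Theta$. By (2), $(P_\theta)$ is stable.

Given a stable family and $\varepsilon>0$, put $\rho_\eta=(R_\eta-e)^+$. After shrinking $V_\eta$ we have

$$\rho_\eta\le R_\theta,\qquad\|R_\theta-\rho_\eta\|\le2\varepsilon\qquad\text{for }\theta\in V_\eta\cap\Theta.\tag{3}$$

Take a countable, locally finite, smooth partition of unity $(\psi_j)$ on $\bigcup_\eta V_\eta$, with $\psi_j$ compactly supported in $V_{\eta_j}$. Then

$$R'_\theta:=R_\theta-\sum_j\psi_j(\theta)\rho_{\eta_j}=\sum_j\psi_j(\theta)\,(R_\theta-\rho_{\eta_j})$$

is nonnegative and has mass at most $2\varepsilon$. The subtracted sum is locally finite with continuous coefficients, so $(R'_\theta)$ is again stable. Starting with $(P_\theta)$ and iterating with $\varepsilon=1/n$ at step $n$, we write $P_\theta$ as a countable sum of terms $\psi(\theta)\rho$ with smooth $\psi\ge0$.

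(c) We run the same iteration for families that have continuous total mass and a nonnegative jointly lsc density $r(\theta,x)$. The functions $r_h(x)=\min_{|\theta-\eta|\le h}r(\theta,x)$ are lsc and increase to $r(\eta,x)$ as $h\downarrow0$. Each $r_h$ is an increasing limit of nonnegative continuous functions with compact support. So (3) can be achieved with a $\rho_\eta$ whose density $\varphi\le r_h$ is such a function. The remainder then again has a nonnegative jointly lsc density.

We obtain $p(\theta,\cdot)=\sum_j\psi_j(\theta)\varphi_j$ almost everywhere, and $\varphi_j=\sum_lc_{jl}1_{D_{jl}}$ by (F1). Subdivide each $D_{jl}$ into dyadic intervals of equal length, using a different length for each pair $(j,l)$. Then every dyadic interval occurs at most once, and its coefficient is a multiple of a single $\psi_j$. ∎

### Proof of Theorem 3

Put $q_\theta(x)=f_*(x-\theta)+f_*(-x-\theta)$ for $x>0$ and $q_\theta(x)=0$ otherwise. This function is jointly lsc. It is the density of a measure below $P_\theta$ with mass $\int f_*\,d\ell$. So (F1) gives $\Delta(\Theta)\ge\int f_*\,d\ell$, and Proposition 1(c) gives part (b).

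(a) We claim that every minorant $\rho$ of a compact set $K$ with $\ell(K)>0$ satisfies

$$\|\rho\|\le\int f_*\,d\ell.\tag{4}$$

This suffices. If $\Delta(\Theta)>\int f_*\,d\ell$, then Proposition 1(a) and (F2) cover $\Theta$ by countably many closed sets with minorants violating (4). These sets must be null, so $\Theta$ is small.

Let $N$ be a Borel null set carrying the singular part of $\mu$, and put $N_\theta=\{|z+\theta|:z\in N\}$. Fubini's theorem gives $\int\rho(N_\theta)\,d\theta=0$. Off $N_\theta$, the measure $P_\theta$ has density $f(x-\theta)+f(-x-\theta)$, $x>0$. Hence $\rho$ has a density $g$, and

$$g(x)\le f(x-\theta)+f(-x-\theta)\qquad\text{for almost all }(x,\theta)\in(0,\infty)\times K.\tag{5}$$

We show that $f$ may be replaced by $f_*$ here. Fix rationals $a,b>0$ and put

$$A=\{x>0:g(x)\ge a+b\},\qquad U=\{f<a\},\qquad V=\{f<b\},$$

$$\chi(u,v)=1_A\Bigl(\frac{u-v}2\Bigr)\,1_K\Bigl(-\frac{u+v}2\Bigr).$$

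In the coordinates $u=x-\theta$, $v=-x-\theta$, inequality (5) shows that $\chi=0$ almost everywhere on $U\times V$.

Let $U^*$ and $V^*$ be the closed supports of the restrictions of $\ell$ to $U$ and $V$. Since $A$ and $K$ have finite measure, continuity of translation in $L_1$ shows that $v\mapsto\int_U\chi(u,v)\,du$ is continuous. This function vanishes almost everywhere on $V$, hence everywhere on $V^*$. Thus $\chi=0$ almost everywhere on $U\times V^*$. The same argument for $u\mapsto\int_{V^*}\chi(u,v)\,dv$ shows that $\chi=0$ almost everywhere on $U^*\times V^*$.

By the definition of $f_*$ we have $\{f_*<a\}\subset U^*$ and $\{f_*<b\}\subset V^*$. Letting $a$ and $b$ vary, we find $g(x)\le q_\theta(x)$ for almost all $(x,\theta)\in(0,\infty)\times K$. Integration over $x$, for a suitable $\theta$, gives (4).

(c) Let $(y_j)_{j\ge1}$ enumerate the rationals, and let $0<\varepsilon_j\le2^{-j-2}$. Let $V_j$ be the union of the open intervals of radius $\varepsilon_j$ about $y_j$ and $-y_j$, and put

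$$F=[-1,1]\setminus\bigcup_{j\ge1}V_j.\tag{6}$$

This set is compact, symmetric and nowhere dense, and $\ell(F)\ge1$. So $\mu=\mathrm{unif}(F)$ has $f_*=0$.

Cover $\Theta$ by compact null sets $K_1\subset K_2\subset\cdots$, and choose $\varepsilon_j$ so small that $\ell(V_j+K_j)\le2^{-j}$. Fix $n$ and $\eta\in K_n$. Put $B_h=K_n\cap[\eta-h,\eta+h]$ and $F_h=\bigcap_{\theta\in B_h}(F+\theta)$.

A point of $(F+\eta)\setminus F_h$ lies within $h$ of $\eta\pm1$, or in one of the sets $(V_j+B_h)\setminus(V_j+\eta)$. Therefore

$$\ell(F)-\ell(F_h)\le2h+4nh+\sum_{j\ge n}\min\{4h,2^{-j}\}\longrightarrow0\qquad(h\downarrow0).$$

The image under $x\mapsto|x|$ of the measure with density $1_{F_h}/\ell(F)$ is a minorant of $B_h$. So (2) holds on each $K_n$, and the resulting countably many representations combine into one. ∎

### Proof of Theorem 5

Let $\xi$ be uniform on the unit sphere. Its first coordinate $\xi_1$ has the lsc density

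$$c_d\,(1-t^2)^{(d-3)/2}\,1_{(-1,1)}(t).\tag{7}$$

For $\theta\ne0$ and given $|X|=r>0$, the variable $|X+\theta|^2$ is distributed as $r^2+|\theta|^2+2r|\theta|\xi_1$, so it has an lsc density. By Fatou's lemma, integration over $r>0$ gives an lsc function, with integral $1-\mu(\{0\})$. We apply (F1), take square roots, and add $P_0$ to the mixing distributions. This shows $\Delta(\mathbb R^d)\ge1-\mu(\{0\})$.

Conversely, given countably many $Q_i$, choose $\theta$ such that none of them has an atom at $|\theta|$. As $P_\theta(\{|\theta|\})\ge\mu(\{0\})$, any combination of the $Q_i$ below $P_\theta$ has mass at most $1-\mu(\{0\})$. ∎

### Proof of Theorem 6

By concavity, $\omega(h)/h$ is nonincreasing. In particular $h\le C\omega(h)$.

**Part (a).** If $\|\mu_a-\mu\|=O(|a|)$, then the distributional derivative of $\mu$ is a finite measure. So $\mu$ has a density of bounded variation, which is continuous off a countable set, and Theorem 3 applies.

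If $\omega(h)\ne O(h)$, then $\omega(h)/h\to\infty$, and in (6) we can arrange that $\omega(\varepsilon_j)\ge2^j\varepsilon_j$. This implies $\min\{h,\varepsilon_j\}\le2^{-j}\omega(h)$ for all $h\le1$. Hence

$$\Lambda_h(F)\le2h+8\sum_j\min\{h,\varepsilon_j\}\le C\omega(h).$$

Thus $\mathrm{unif}(F)\in\mathcal M_1(\omega)$, while $\Delta(\mathbb R)=0$ by Theorem 3(a).

For the remaining parts put $\delta_m=2^{-2^m}$, so that $\delta_{m+1}=\delta_m^2$. The substitution $h=2^{-t}$ and Cauchy condensation give

$$T(\omega)<\infty\iff\sum_{m\ge0}2^{m/2}\,\omega(\delta_m)^{1/2}<\infty.\tag{8}$$

**Existence in (b) and (c).** For $d\ge3$ it is enough to treat $\Theta=\mathbb R^d$. Let $L\ge2$ and $I=[1/L,L]$; constants may now depend on $L$. For $r\in I$, $0<\delta<1/(2L)$ and continuous $u$ with compact support, put

$$A_\delta(\theta,r)=\bigl\{z:\bigl||z+\theta|-r\bigr|\le\delta\bigr\},\qquad M_\delta u(r)=\sup_{\theta\in\Theta}\frac1\delta\int_{A_\delta(\theta,r)}|u|\,d\ell .$$

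For $d\ge3$ the next lemma is a form of the estimate in [9]. We include the short proof, which also covers the case of a line.

**Lemma 9.** *Let $d\ge3$ and $\Theta=W=\mathbb R^d$, or let $d=2$, let $\Theta$ be a line through the origin and $W=\{z:\operatorname{dist}(z,\Theta)\ge1/L\}$. If $u$ vanishes off $W$, then*

$$\int_IM_\delta u(r)\,dr\le C\,(\log(1/\delta))^{1/2}\,\|u\|_2 .$$

*Proof.* We first show that, for $\theta,\theta'\in\Theta$ and $r,s\in I$,

$$\ell\bigl(A_\delta(\theta,r)\cap A_\delta(\theta',s)\cap W\bigr)\le\frac{C\delta^2}{\delta+|r-s|}.\tag{9}$$

This is clear if $|r-s|\le4\delta$. Otherwise the intersection is empty unless $b:=|\theta'-\theta|\ge|r-s|/2$. Write $z+\theta=\varrho\xi$ with $|\xi|=1$ and $|\varrho-r|\le\delta$, and let $\xi_1$ be the component of $\xi$ along $\theta'-\theta$. Then $|z+\theta'|^2=\varrho^2+b^2+2\varrho b\xi_1$. For fixed $\varrho$, membership in $A_\delta(\theta',s)$ therefore confines $\xi_1$ to an interval of length at most $C\delta/b$.

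The density (7) is bounded if $d\ge3$. If $d=2$, it is bounded on the relevant set, because $\varrho(1-\xi_1^2)^{1/2}=\operatorname{dist}(z,\Theta)\ge1/L$. Integration over $\varrho$ gives (9).

The supremum in $M_\delta u$ may be taken over a countable dense set. So there is a measurable choice $\theta(r)$ that attains at least half of it. With $A_r=A_\delta(\theta(r),r)\cap W$, the Cauchy–Schwarz inequality gives

$$\int_IM_\delta u\,dr\le\frac2\delta\int|u(z)|\int_I1_{A_r}(z)\,dr\,dz\le\frac2\delta\,\|u\|_2\Bigl(\int_I\int_I\ell(A_r\cap A_s)\,dr\,ds\Bigr)^{1/2}.$$

Now apply (9). ∎

For $d=2$ and $\Theta=\mathbb R^2$ we use instead Wolff's theorem [14]: for every $\gamma>0$,

$$\|M_\delta u\|_{L_3([1,2])}\le C_\gamma\,\delta^{-\gamma}\,\|u\|_{L_3(\mathbb R^2)}.\tag{10}$$

By scaling, $[1,2]$ may be replaced by $I$.

We verify (2). Let $f$ be a density of $\mu$, and fix $\eta\in\Theta$ and $\varepsilon>0$. Put $g=\min\{f,L\}\,1_G$, where $G=\{z:2/L\le|z+\eta|\le L-1\}$. In the case of a line, remove from $G$ the points at distance less than $2/L$ from $\Theta$. Fix $L$ so large that $\int g\,d\ell>1-\varepsilon$. By (F3), $\|g(\cdot-a)-g\|_1\le C\omega(|a|)$ for $|a|\le1$.

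Let $\varphi$ be a smooth probability density supported in the unit ball. For $m$ with $\delta_m<1/(2L)$, let $g_m$ be the convolution of $g$ with $\delta_m^{-d}\varphi(\cdot/\delta_m)$, and put $u_m=g_{m+1}-g_m$. Then

$$|u_m|\le L,\qquad\|u_m\|_1\le C\omega(\delta_m),\qquad|\nabla u_m|\le C/\delta_{m+1},$$

and in the case of a line $u_m$ vanishes off $W$. In particular $\|u_m\|_p\le C\omega(\delta_m)^{1/p}$ for $p=2,3$.

With $d\xi$ denoting surface measure, define

$$S_\theta u(r)=r^{d-1}\int_{|\xi|=1}u(r\xi-\theta)\,d\xi .$$

The operator $S_\theta:L_1(\mathbb R^d)\to L_1(0,\infty)$ is positive and preserves integrals, and $S_\theta f$ is a density of $P_\theta$.

The function $S_\theta u_m$ has Lipschitz constant at most $C/\delta_{m+1}$ on $[0,L+1]$. Comparing $S_\theta u_m(r)$ with its average over $[r-\delta_{m+2},r+\delta_{m+2}]$, we obtain

$$\sup_{\theta\in\Theta}|S_\theta u_m(r)|\le e_m(r):=M_{\delta_{m+2}}u_m(r)+C\delta_{m+1},\qquad r\in I.$$

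In case (b), Lemma 9 gives

$$\int_Ie_m\,dr\le C\,2^{m/2}\omega(\delta_m)^{1/2}+C\delta_{m+1},$$

which is summable by (8). In case (c), inequality (10) with $\gamma=\alpha/24$ gives the summable bound $C\delta_m^{\alpha/6}$.

Fix $m$ such that $e:=\sum_{j\ge m}e_j$ has $\int_Ie\,dr<\varepsilon$. Since $g_m$ is Lipschitz, $|S_\theta g_m-S_\eta g_m|\le\varepsilon/L$ on $I$ for all $\theta\in\Theta$ in some neighbourhood of $\eta$. Since $g=g_m+\sum_{j\ge m}u_j$ in $L_1$, every such $\theta$ satisfies

$$S_\theta f\ge S_\theta g\ge\bigl(S_\eta g_m-\varepsilon/L-e\bigr)^+\qquad\text{almost everywhere on }I.$$

The right side does not depend on $\theta$. The function $S_\eta g_m$ vanishes off $I$ and has integral $\int g\,d\ell$, so the right side has integral at least $1-3\varepsilon$ over $I$. This proves (2), and Proposition 1(b) gives the representation.

**Nonexistence.** Both counterexamples rest on the following observation.

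**Lemma 10.** *Let $F$ and $B$ be nonempty compact subsets of $\mathbb R^d$, let $\ell(F)>0$ and $\mu=\mathrm{unif}(F)$. Suppose that for every $r\ge0$, every nonempty relatively open $V\subset B$ contains a $\theta$ for which the sphere $\{z:|z+\theta|=r\}$ misses $F$. Then $\Delta(\Theta)=0$ for all $\Theta\supset B$.*

*Proof.* If $\Delta(\Theta)>0$, then $\Delta(B)>0$. Proposition 1(a), (F2) and Baire's theorem then yield a nonempty relatively open $V\subset B$ with a nonzero minorant $\rho$. For every $\theta\in V$, the support of $\rho$ lies in the compact set $\{|z+\theta|:z\in F\}$. By assumption these sets have empty intersection, a contradiction. ∎

**Nonexistence in (b).** Let $T(\omega)=\infty$. We may assume that $\Theta$ contains the first coordinate axis.

*Step 1: step lengths.* There are numbers $s_k\ge0$, $k\ge1$, such that

$$\sum_ks_k=\infty,\qquad\sum_{k\ge n}s_k^2\le\omega(8^{-n})\ \text{ for all }n,\qquad s_k=0\ \text{ or }\ s_k\ge2^{-k}.\tag{11}$$

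To see this, put $a_m=\omega(\delta_{m+3})-\omega(\delta_{m+4})$ for $m\ge0$, and $s_k=(2^{-m}a_m)^{1/2}$ for $2^m\le k<2^{m+1}$. If $2^m\le n<2^{m+1}$, then

$$\sum_{k\ge n}s_k^2\le\sum_{j\ge m}a_j=\omega(\delta_{m+3})\le\omega(8^{-n}).$$

By (8),

$$\infty=\sum_m2^{m/2}\omega(\delta_{m+3})^{1/2}\le\sum_m2^{m/2}\sum_{j\ge m}a_j^{1/2}\le4\sum_j2^{j/2}a_j^{1/2}=4\sum_ks_k .$$

Replacing $s_k$ by $0$ whenever $s_k<2^{-k}$ preserves both properties and gives (11).

*Step 2: choice of centres.* Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and put

$$G=\{(x,y):|x|\le1,\ 1\le|y|^2\le2\},\qquad B=\{(c,0):2\le c\le3\}.$$

For $z\in G$ and $\theta=(c,0)\in B$ we have $|z+\theta|^2=(x+c)^2+|y|^2\in[2,18]$. Let $(\gamma_l)_{l\ge1}$ be dense in $[2,3]$. Choose $n_1<n_2<\cdots$ with $\sum_{n_l\le k<n_{l+1}}s_k\ge2$, where $n_1$ will be taken large.

Fix $l$ and $t\in[2,18]$. For $k\ge n_l$ put

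$$x_k=\min\Bigl\{1,\,-1+\sum_{i=n_l}^{k-1}s_i\Bigr\},\qquad t_k=2^{-k}\lfloor2^kt\rfloor .$$

Start with $c_{n_l}=\gamma_l$, and for $k>n_l$ define $c_k\ge c_{k-1}$ by

$$(x_k+c_k)^2=(x_k+c_{k-1})^2+t_k-t_{k-1}.$$

Since $x_k+c_{k-1}\ge1$ and $0\le t_k-t_{k-1}\le2^{-k}$, we have $c_k-c_{k-1}\le2^{-k-1}$. So $c_k$ increases to a limit $c(l,t)\in[\gamma_l,\gamma_l+2^{-n_l}]$.

Put $H_k(x)=t_k-(x+c_k)^2$ and $H(x)=t-(x+c(l,t))^2$. The function $H_k$ depends on $t$ only through $t_k$. The recursion says that the affine function $H_k-H_{k-1}$ vanishes at $x_k$, whence

$$|H_k(x)-H_{k-1}(x)|=2(c_k-c_{k-1})\,|x-x_k|\le2^{-k}|x-x_k| .$$

For $x\in[x_k,x_{k+1}]$ it follows that

$$|H(x)-H_k(x)|\le\sum_{j>k}2^{-j}\sum_{i=k}^{j-1}s_i=\sum_{i\ge k}2^{-i}s_i=:\tau_k.\tag{12}$$

*Step 3: the set $F$.* Each $k\ge n_1$ determines an $l$ with $n_l\le k<n_{l+1}$. With this $l$, consider the cells

$$\bigl\{(x,y)\in G:\ |x-x_k|<2s_k,\ \bigl||y|^2-H_k(x)\bigr|<2\tau_k\bigr\},\qquad t\in[2,18].$$

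There are at most $16\cdot2^k+1$ different ones. They are relatively open in $G$, have volume at most $Cs_k\tau_k$, and are empty if $s_k=0$. Let $U_k$ be the union of these cells and their images under $z\mapsto-z$. By the Cauchy–Schwarz inequality and (11),

$$\sum_{k\ge n}\ell(U_k)\le C\sum_{j\ge0}2^{-j}\sum_{k\ge n}s_ks_{k+j}\le C\omega(8^{-n})\qquad(n\ge n_1),\tag{13}$$

where $C$ depends only on $d$. So for large $n_1$ the compact symmetric set $F=G\setminus\bigcup_{k\ge n_1}U_k$ has positive volume.

For each $l$, the intervals $[x_k,x_{k+1}]$ with $n_l\le k<n_{l+1}$ and $s_k>0$ cover $[-1,1]$. By (12), every point of $G$ on the sphere $(x+c(l,t))^2+|y|^2=t$ therefore lies in some $U_k$. Thus this sphere misses $F$.

Every open subinterval of $[2,3]$ contains $[\gamma_l,\gamma_l+2^{-n_l}]$ for some $l$. Spheres $\{z:|z+\theta|^2=t\}$ with $\theta\in B$ and $t\notin[2,18]$ miss $G$ altogether. Lemma 10 now gives $\Delta(\Theta)=0$.

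*Step 4: the modulus.* Each cell is a Boolean combination of a bounded number of convex subsets of a fixed ball. So (F3) gives $\Lambda_a(U_k)\le C2^k|a|$. Let $h=|a|$ be small, and choose $n$ with $8^{-n}<h\le8^{1-n}$. By (13),

$$\Lambda_a(F)\le Ch+Ch\sum_{k<n,\ s_k>0}2^k+C\omega(8^{-n}).$$

If $k<n$ and $s_k>0$, then $h\le8^{-k}$, and concavity together with (11) yields

$$\omega(h)/h\ge8^k\omega(8^{-k})\ge8^ks_k^2\ge2^k .$$

The sum of these powers $2^k$ is therefore at most $2\omega(h)/h$. Hence $\Lambda_a(F)\le C\omega(h)$, that is, $\mathrm{unif}(F)\in\mathcal M_d(\omega)$.

**Nonexistence in (c).** We follow the same steps, but now move the centres in two directions. Let $G$ and $B$ be the closed unit discs about $0$ and $(3,0)$, so that $|z+\theta|\in[1,5]$ for $z\in G$ and $\theta\in B$. Put $\phi_k=\sum_{i=1}^k1/i$ and $\xi_k=(\cos\phi_k,\sin\phi_k)$. Choose $n_1<n_2<\cdots$ with $n_1$ large and $\phi_{n_{l+1}}-\phi_{n_l}\ge2\pi$, and let $(\gamma_l)$ be dense in $B$.

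Fix $l$ and $r\in[1,5]$, and put

$$r_k=2^{-k}\lfloor2^kr\rfloor,\qquad b_k=r_k-r_{k-1}\in\{0,2^{-k}\},\qquad\theta_k=\gamma_l+\sum_{n_l<j\le k}b_j\xi_j\quad(k\ge n_l).$$

The $\theta_k$ converge to a point $\theta(l,r)$ within $2^{-n_l}$ of $\gamma_l$.

Suppose that $z+\theta(l,r)=r\xi$ with $|\xi|=1$. For some $k$ with $n_l\le k<n_{l+1}$, the vector $\xi$ has an angle in $[\phi_k,\phi_{k+1}]$. Then $|\xi-\xi_k|\le1/k$, and $|\xi-\xi_j|\le(j-k)/k$ for $j>k$. We have $z+\theta_k=r_k\xi+v$ with $v=\sum_{j>k}b_j(\xi-\xi_j)$, and

$$|v|\le2\cdot2^{-k}k^{-1},\qquad0\le\langle v,\xi\rangle=\tfrac12\sum_{j>k}b_j|\xi-\xi_j|^2\le3\cdot2^{-k}k^{-2}.$$

So $z$ lies in the open cell

$$\bigl\{z:\ \bigl||z+\theta_k|^2-r_k^2\bigr|<40\cdot2^{-k}k^{-2},\ \ |z+\theta_k-r_k\xi_k|<7/k\bigr\}.$$

This cell has area at most $C2^{-k}k^{-3}$ and depends on $r$ only through $r_k$. The union $U_k$ of these cells over $r\in[1,5]$ thus satisfies $\ell(U_k)\le Ck^{-3}$ and, by (F3), $\Lambda_a(U_k)\le C2^k|a|$.

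For large $n_1$ the compact set $F=G\setminus\bigcup_{k\ge n_1}U_k$ has positive area. It misses all circles $\{z:|z+\theta(l,r)|=r\}$, so Lemma 10 gives $\Delta(\mathbb R^2)=0$. Finally, for $8^{-n}<|a|\le8^{1-n}$,

$$\Lambda_a(F)\le C2^n|a|+Cn^{-2}=O\bigl((\log(1/|a|))^{-2}\bigr).\qquad∎$$
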